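# ON THE DOUBLY EXPONENTIAL CONVERGENCE OF A SUCCESSIVE LINEAR-QUADRATIC PROGRAMMING ALGORITHM FOR CONVEX POLYNOMIALS OVER POLYHEDRA

Claude

*Autonomous unpublished manuscript*

**Abstract.** A successive linear-quadratic programming algorithm is given for minimizing a polynomial of fixed degree, convex on $\mathbb R^n$, over a polyhedron. Let $N$ bound the numbers of variables and constraints. Suppose that a solution exists and that a feasible point with objective error at most $\eta_0$ is known. In exact arithmetic the algorithm reaches error $\epsilon$ in $O(N\log\log(\eta_0/\epsilon))$ iterations, which together solve $N^{O(1)}+O(N^2\log\log(\eta_0/\epsilon))$ linear programs. The constants depend only on the degree. No condition number appears, and no linear independence, strict complementarity, or second-order condition is assumed. For $L$-bit integer data, the optimal active set and the sign of the optimal value are found exactly with $N^{O(1)}+O(N^2\log L)$ linear programs. In the Turing model, identifying the active set is PosSLP-hard, already for a strongly convex quartic and one constraint. It is equivalent to PosSLP for any fixed positive number of constraints. The equivalence holds for any number of constraints if linear programs can be solved in polynomially many arithmetic operations, as has recently been announced.

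## 1. Introduction

Successive linear-quadratic programming (SLQP) methods replace the subproblem of sequential quadratic programming by a linear program (LP) and an equality-constrained quadratic program (EQP). Byrd, Gould, Nocedal, and Waltz [6] proved global convergence for such a method. They left open its ultimate rate of convergence and its ability to find the optimal active set in finitely many steps.

We ask how much LPs and EQPs can achieve on these two questions when nothing is assumed about the regularity of the solution. Our problem is

$$
\text{(1.1)}\qquad \underset{x\in\mathbb R^n}{\text{minimize}}\ f(x)\quad\text{subject to}\quad g(x)=Ax-b\ge 0 ,
$$

where $A\in\mathbb R^{m\times n}$ and $f$ is a polynomial of degree at most $d$ that is convex on $\mathbb R^n$. The even integer $d\ge4$ is fixed, and $N=\max(m,n,2)$.

There are two obstacles to fast convergence. First, the Hessian may be singular at the solution, and then the usual EQP step converges only linearly, as $f(x)=x^4$ shows. Second, optimal slacks and multipliers may be zero or arbitrarily small, so that the neighborhood in which a local theory applies may be arbitrarily small as well.

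Our main result, Theorem 3.10, overcomes both. If (1.1) has a solution and the starting point is feasible with error at most $\eta_0$, then after $j\ge cN$ iterations of Algorithm 2.1 the iterate is feasible and

$$
\text{(1.2)}\qquad f(x)-f_*\le \eta_0\,2^{-2^{\,j/(cN)}} .
$$

Here $c$ depends only on $d$. The bound is global and is the same for all real data. An iteration requires polynomially many LPs and arithmetic operations.

For integer data, doubly exponential accuracy is enough to answer exact questions about (1.1), although its solutions may be algebraic numbers of exponential degree. Thus (1.2) reduces exact convex polynomial programming of fixed degree to polynomially many LPs (Theorem 4.1).

The algorithm rests on two devices. It predicts the active constraints by comparing LP solutions in two trust regions of very different sizes. It removes the singularity of the Hessian by fitting Euler's identity for weighted homogeneous polynomials, which is a *linear* least-squares problem. Either device can fail. However, a monotone potential shows that there are only $O(N)$ failures for each value of the attempted reduction factor.

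We count exact arithmetic operations and comparisons at unit cost. We also allow *rough roots*: given $t>0$ and $j\le d$, one obtains a power of two within a factor two of $t^{1/j}$. In floating point this amounts to reading an exponent. LPs may be solved by any exact method and are counted separately.

The rest of this section describes the composite setting and earlier work. Section 2 states the algorithm, and section 3 proves (1.2). Section 4 treats exact identification and its complexity, and section 5 discusses what remains open.

### 1.1. The composite context

We allow $f$ to be affine in some directions, and the feasible set may be unbounded or have no interior. After epigraph variables are added, (1.1) therefore includes the minimization of

$$
f(x)+\omega(F(x)),
$$

where $F$ is affine and $\omega$ is a polyhedral convex function described by linear inequalities. Examples are the $\ell_1$ and $\ell_\infty$ penalty functions of [6] for affine constraints, linearly constrained $\ell_p$ regression for fixed even $p$, and flow problems whose costs are convex polynomials.

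### 1.2. Existing results

SLQP goes back to Fletcher and Sainz de la Maza [10], who proved identification and fast local convergence at nondegenerate solutions. Oberlin and Wright [16] analyzed identification by LPs. Wright [22] obtained fast convergence without constraint qualifications under a second-order condition, and Lee and Wright [13] treat singular problems under error bounds. These results cover other, often much larger, classes of functions. They are local, and their constants depend on the problem.

For (1.1), Slot, Steurer, and Wiedmer [19] obtained a running time polynomial in the input length and in $\log(1/\epsilon)$. Nesterov [15] proved global linear rates for convex quartics. The general algorithms of Renegar [17] depend on the accuracy only through $\log\log(1/\epsilon)$, but are exponential in $n$. We know of no earlier bound for (1.1) that is polynomial in both $N$ and $\log\log(1/\epsilon)$.

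Strongly polynomial algorithms are known for separable convex quadratic flows (Végh [21]) and for separable convex quadratics with combinatorial constraint matrices (Cui, Li, and Miao [7]). Hochbaum [11] showed that for higher degrees some dependence on the accuracy is unavoidable. A strongly polynomial algorithm for general LP is presented in [23], which credits the first such algorithm to a 2026 manuscript of OpenAI. We use this only as an explicit hypothesis in Corollary 4.3(b).

Several of our tools have precedents.

- The geometry of sublevel sets in Lemmas 3.1 and 3.3 follows Bruna, Nagel, and Wainger [5]. Lemma 3.7 is a quantitative version, over a finite range of levels, of a normal form of Schulz [18].
- Jacobson and Oksman [12] fitted the ordinary Euler identity in order to minimize homogeneous functions.
- Our prediction rule resembles the Tapia indicators [8], applied to maximal slacks as in the max central path of [1].
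- The exchange argument in Lemma 3.2 is the one used for barycentric spanners [3].

## 2. An SLQP algorithm

Throughout, $c$ denotes positive constants that depend only on $d$, and the same is true of the constants in $O(\cdot)$. We write $a\lesssim a'$ for $a\le N^ca'$, and $a\approx a'$ if this holds in both directions. Logarithms are binary, and $|\cdot|$ is the Euclidean norm.

For a polynomial $G$, let $\|G\|$ be the Euclidean norm of its coefficients, and let $[G]$ be the norm of its coefficients of degree at least three. The directional derivative $\partial_vG$ is again a polynomial. For an affine map $X$, we write $X\cdot\nabla G$ for the polynomial $z\mapsto X(z)^T\nabla G(z)$, and $\|X\|$ for the norm of the coefficients of $X$.

The linearization error at $x$ is

$$
D_x(v)=f(x+v)-f(x)-\nabla f(x)^Tv=\sum_{j=2}^d D_x^{(j)}(v),
$$

where $D_x^{(j)}$ is homogeneous of degree $j$. For a *level* $\eta>0$ define

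$$
\text{(2.1)}\qquad \nu_{x,\eta}(v)=\max_{j\ \mathrm{even}}\big(|D_x^{(j)}(v)|/\eta\big)^{1/j}.
$$

Let $\mathcal L=\{v:\partial_vf\text{ is constant}\}$ and $r=n-\dim\mathcal L$. We assume $r\ge1$, since otherwise (1.1) is an LP. A *frame* at $(x,\eta)$ is an $r\times n$ matrix $S$ with kernel $\mathcal L$ and $|Sv|\approx\nu_{x,\eta}(v)$. It determines a convex polynomial $G$ on $\mathbb R^r$ through

$$
\text{(2.2)}\qquad D_x(v)=\eta\,G(Sv).
$$

We always use the frame constructed in Lemma 3.2 and scaled as in Lemma 3.3.

The linear subproblem at $(x,\eta)$, where $x$ need not be feasible, is

$$
\mathrm{LP}(x,\eta):\qquad \underset{y}{\text{minimize}}\ \nabla f(x)^T(y-x)\quad\text{subject to}\quad g(y)\ge0,\quad \|S(y-x)\|_\infty\le1 .
$$

For feasible $x$, let $\Psi(x,\eta)\ge0$ be the negative of its optimal value. This is the criticality measure of [6] for our trust region. We also use the *widths*

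$$
\text{(2.3)}\qquad U_k(x,\eta)=\sup\{g_k(y):\ g(y)\ge0,\ \|S(y-x)\|_\infty\le1,\ \nabla f(x)^T(y-x)\le\eta\},
$$

each of which is the value of one LP.

The algorithm has three parameters: $\kappa=4d^2d!$, the integer $K\lesssim1$ of Lemma 3.3, and $\theta_0=N^{c_0N}$, where $c_0$ is a sufficiently large integer depending only on $d$.

---

**ALGORITHM 2.1: SLQP METHOD FOR (1.1)**

Input: a feasible $x$, a bound $\eta_0\ge f(x)-f_*$, and a tolerance $\epsilon$. Set $\eta=\eta_0$ and $\theta=\theta_0$. While $\eta>\epsilon$, do the following.

**1. Cauchy phase.** If $\theta>\theta_0$, go to step 2. Otherwise set $\eta'=\eta$. While $\eta'>\eta/\theta$, find a solution $y$ of $\mathrm{LP}(x,\eta')$ and set
$$x\leftarrow x+\frac{y-x}{2K},\qquad \eta'\leftarrow\Big(1-\frac1{4K}\Big)\eta'.$$
Then set $x^+=x$, declare the iteration successful, and go to step 6.

**2. Weights.** Set $R=\theta^\kappa$. For each $k$ compute $U_k=U_k(x,\eta)$ and $U_k'=U_k(x,R\eta)$. Let $\mathcal E=\{k:U_k=0\}$ and $\mathcal I=\{k:0<U_k<\infty\}$. For $k\in\mathcal I$ set
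$$W_k=\begin{cases}R\,\eta/U_k^2&\text{if }U_k'\ge R^{1/2}U_k,\\ R^{-1}\eta/U_k^2&\text{otherwise.}\end{cases}$$

**3. Base point.** Let $S$ be the frame at $(x,\eta)$ and $G$ its polynomial. Set $\delta=\theta^{-4d}$, and define the symmetric matrix $M$ by $v^TMv=[\partial_vG]^2$. Compute an affine map $X:\mathbb R^r\to\mathbb R^r$ and then a point $p\in\mathbb R^r$ by solving
$$\text{(2.4a)}\qquad \underset{X}{\text{minimize}}\ \ [X\cdot\nabla G-G]^2+\delta^2\|X\|^2,$$
$$\text{(2.4b)}\qquad \underset{p}{\text{minimize}}\ \ X(p)^TMX(p)+\delta^2|p|^2 .$$

**4. Quadratic phase.** With $B=\nabla^2G(0)+M$, compute a solution $\hat y$ of
$$\text{(2.5)}\qquad\begin{aligned}\underset{y,z}{\text{minimize}}\quad&\nabla f(x)^T(y-x)+\eta\Big(\nabla G(p)^Tz+\tfrac12(z-p)^TB(z-p)\Big)+\tfrac12\sum_{k\in\mathcal I}W_k\,g_k(y)^2\\ \text{subject to}\quad& z=S(y-x),\qquad g_k(y)=0\quad(k\in\mathcal E).\end{aligned}$$

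**5. Linear phase.** Set $\hat\eta=\eta/\theta^2$ and solve $\mathrm{LP}(\hat y,\hat\eta)$. The iteration is successful if this LP is feasible and the computed solution $x^+$ satisfies $\Psi(x^+,\hat\eta)\le2K\hat\eta$.

**6. Update.** After a success set $x\leftarrow x^+$, $\eta\leftarrow\eta/\theta$, and $\theta\leftarrow\theta^2$. Otherwise set $\theta\leftarrow\theta^{1/2}$.

---

The number $\eta$ is a certified bound on the current error, and $\theta$ is the factor by which the iteration tries to reduce it. Every value of $\theta$ has the form $\theta_0^{2^i}$, so the square root in step 6 is a previously computed number.

Step 2 predicts that a constraint is active if its width has shrunk substantially between the levels $R\eta$ and $\eta$. Such a constraint receives a large weight in (2.5), and the others receive small weights. The weights play the role of the working set of [6].

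To understand step 3, take $G(z)=(z-z_*)^4$ plus an affine function. Without the regularizing terms, (2.4a) gives $X(z)=(z-z_*)/4$ and (2.4b) gives $p=z_*$. In general, $p$ estimates the solution in the directions where $f$ is flatter than a quadratic. The matrix $M$ holds the EQP step near $p$ in those directions, and the Hessian determines the step in the others. Both problems in (2.4) are linear least-squares problems.

## 3. Convergence results

We make two assumptions.

**P1.** The function $f$ is a polynomial of degree at most $d$ and is convex on $\mathbb R^n$.

**P2.** Problem (1.1) has a solution.

Fix a solution $x_*$, with value $f_*$. Since the constraints are linear, there is a multiplier $\lambda\ge0$ with $\nabla f(x_*)=A^T\lambda$ and $\lambda^Tg(x_*)=0$. Consequently

$$
\text{(3.1)}\qquad e(y):=f(y)-f_*=\lambda^Tg(y)+D_{x_*}(y-x_*),
$$

and both terms are nonnegative when $y$ is feasible.

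We will often use the following fact. For a polynomial $G$ of degree at most $d$ in at most $N$ variables,

$$
\text{(3.2)}\qquad \|G\|\approx\max_{\|z\|_\infty\le1}|G(z)| .
$$

Indeed, there are at most $(N+1)^d$ monomials. To bound one coefficient, set to zero the variables absent from its monomial and use the equivalence of norms on polynomials in $d$ variables.

### 3.1. The linear phase

We first show that $\nu_{x,\eta}$ describes the set on which the linearization error is at most $\eta$.

**LEMMA 3.1.** *Assume* P1 *and write $\nu=\nu_{x,\eta}$. Then*

$$
\text{(3.3)}\qquad c^{-1}\min(\nu(v)^2,\nu(v)^d)\le D_x(v)/\eta\le c\max(\nu(v)^2,\nu(v)^d).
$$

*Moreover, $\nu(\sum_iv_i)\le c\sum_i\nu(v_i)$ for every finite sum, and $\nu(v)=0$ if and only if $v\in\mathcal L$.*

*Proof.* By convexity, $0\le D_x(tv)\le D_x(v)$ for $t\in[0,1]$. Hence every coefficient $D_x^{(j)}(v)$ of this polynomial in $t$ has modulus at most $cD_x(v)$. On the other hand,
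$$D_x(v)\le D_x(v)+D_x(-v)=2\sum_{j\text{ even}}D_x^{(j)}(v).$$
So $D_x(v)$ is within a constant factor of $\max_{j\text{ even}}|D_x^{(j)}(v)|$, which gives (3.3).

Since $\nu$ is absolutely homogeneous, (3.3) shows that it is within a constant factor of the Minkowski functional of the convex set $\{D_x\le\eta\}$. That functional is subadditive, which proves the second claim.

If $\nu(v)=0$, then $D_x$ vanishes on the line through $0$ and $v$. A finite convex function that is bounded on a line is constant on every parallel line, so $v\in\mathcal L$. The converse is immediate. □

The set $\{D_x\le\eta\}$ can be arbitrarily elongated. The next result shows that this does not affect the cost of computing a frame.

**LEMMA 3.2.** *Assume* P1. *A frame at any $(x,\eta)$ can be computed in $N^{O(1)}$ operations, and its polynomial satisfies $\|G\|\lesssim1$.*

*Proof.* Find $\mathcal L$ and a complementary subspace $\mathcal Y$ by Gaussian elimination. Put $\mathcal Y_1=\mathcal Y$. For $i=1,\dots,r$, choose a nonzero $v_i\in\mathcal Y_i$ and use rough roots to scale it so that $\frac12\le\nu(v_i)\le2$. Then set
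$$l_i(v)=\nabla D_x(v_i)^Tv/\eta,\qquad \mathcal Y_{i+1}=\mathcal Y_i\cap\ker l_i .$$
Convexity gives $l_i(v_i)\ge D_x(v_i)/\eta\ge1/c$. It also gives $\pm l_i(v)\le D_x(v_i\pm v)/\eta\le c$ whenever $\nu(v)\le2$.

The matrix $(l_i(v_j))$ is triangular, so its determinant is at least $c^{-r}$. For any $v_1',\dots,v_r'\in\mathcal Y$ with $\nu(v_j')\le2$, Hadamard's inequality gives $|\det(l_i(v_j'))|\le(cr)^r$. Thus the volume spanned by the $v_i$ is within a factor $N^{O(N)}$ of the largest volume spanned by vectors with $\nu\le2$.

We now improve the basis. Let $T=(v_1,\dots,v_r)$ and $G(z)=D_x(Tz)/\eta$. Lemma 3.1 and (3.2) give $\nu(Tz)\lesssim|z|$ and $\|G\|\lesssim1$. If $\nu(Tz)=1$ and $\|y\|_\infty\le1$, then $\pm\partial_zG(y)\le G(y\pm z)\lesssim1$. By homogeneity,

$$
\text{(3.4)}\qquad \|\partial_zG\|\lesssim\nu(Tz)\quad\text{for all }z .
$$

If $\|z\|_\infty=1$, then $G(z)=\int_0^1\partial_zG(tz)\,dt\lesssim\|\partial_zG\|$. By (3.3), there is a constant $c_1$ such that $\|z\|_\infty=1$ and $\|\partial_zG\|\le N^{-c_1}$ imply $\nu(Tz)\le1$.

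Let $M_0$ be the positive definite matrix of the form $\|\partial_zG\|^2$, and let $i$ index the largest diagonal entry of $M_0^{-1}$. The vector $z=M_0^{-1}e_i/(M_0^{-1})_{ii}$ minimizes this form on $\{\|z\|_\infty=1\}$ and has $z_i=1$. If $\|\partial_zG\|\le N^{-c_1}$, replace $v_i$ by $2Tz$ and repeat.

Each exchange doubles the volume and preserves $\nu(v_i)\le2$, so there are $O(N\log N)$ exchanges. At the end, (3.4) gives $|z|\lesssim\nu(Tz)$. Define $S$ by $STz=z$ and $S\mathcal L=0$. □

Next we compare frames at different points. Let $\mathcal C(\eta)=\{y:D_{x_*}(y-x_*)\le\eta\}$. By (3.1), this set contains every feasible point with error at most $\eta$.

**LEMMA 3.3.** *Assume* P1 *and* P2. *If $x\in\mathcal C(\eta)$, then $\nu_{x,\eta}\approx\nu_{x_*,\eta}$. After all frames are multiplied by a fixed factor $N^{-c}$, there is an integer $K$ with $2\le K\lesssim1$ such that the frame at any $(x,\eta)$ satisfies*

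$$
\begin{aligned}
&\text{(3.5a)}\qquad D_x(v)\ge\eta\|Sv\|_\infty^2&&\text{if }\|Sv\|_\infty\ge1,\\
&\text{(3.5b)}\qquad D_x(v)\le K\eta\|Sv\|_\infty^2&&\text{if }\|Sv\|_\infty\le1,\\
&\text{(3.5c)}\qquad \|S(y-x)\|_\infty\le1&&\text{if }x,y\in\mathcal C(\eta).
\end{aligned}
$$

*Proof.* Suppose that $\nu_{x',\eta}(x''-x')\lesssim1$. In the frame at $(x',\eta)$, the point $x''$ has coordinates $\lesssim1$. The Taylor coefficients of $G$ there are therefore $\lesssim1$, and so $\nu_{x'',\eta}\lesssim\nu_{x',\eta}$. In particular $\nu_{x'',\eta}(x'-x'')\lesssim1$, and the same argument gives the reverse inequality.

By (3.3) this applies to $x'=x_*$ and $x''=x\in\mathcal C(\eta)$. It follows that $\nu_{x,\eta}(y-x)\lesssim1$ for $x,y\in\mathcal C(\eta)$. Scaling $S$ down by a sufficiently large power of $N$ gives (3.5c) and, by (3.3), also (3.5a). The upper bound in (3.3) then gives (3.5b). □

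The widths (2.3) approximate the quantities
$$u_k(\eta)=\sup\{g_k(y):g(y)\ge0,\ e(y)\le\eta\}.$$
Contracting a point toward $x_*$, and using (3.1), we find for $\eta>0$ that

$$
\text{(3.6)}\qquad u_k(\eta)\le u_k(t\eta)\le t\,u_k(\eta)\quad(t\ge1),\qquad g_k(x_*)\le u_k(\eta),\qquad \lambda_ku_k(\eta)\le\eta .
$$

The last inequality means that $\lambda_k=0$ if $u_k(\eta)=\infty$.

**LEMMA 3.4.** *Assume* P1 *and* P2. *No problem $\mathrm{LP}(x,\eta)$ is unbounded, and the following hold.*

(a) *If $x\in\mathcal C(\eta)$, then $\mathrm{LP}(x,\eta)$ is feasible and every solution $y$ has $e(y)\le K\eta$.*

(b) *If $x$ is feasible, $e(x)\le\eta$, and $y$ solves $\mathrm{LP}(x,\eta)$, then $e\big(x+\frac{y-x}{2K}\big)\le(1-\frac1{4K})\eta$.*

(c) *If $x$ is feasible, then $\Psi(x,\eta)\le e(x)+K\eta$. If also $\Psi(x,\eta)\le2K\eta$, then $e(x)\le K^2\eta$.*

(d) *If $x$ is feasible and $e(x)\le\eta$, then $u_k(\eta)\le U_k(x,\eta)\le2Ku_k(\eta)$.*

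*Proof.* A recession direction of $\mathrm{LP}(x,\eta)$ lies in $\mathcal L$ and is a recession direction of (1.1). Along it $f$ has constant slope, which is nonnegative by P2.

(a) By (3.5c), $x_*$ is feasible for the LP. By (3.5b) and convexity,
$$f(y)\le f(x)+\nabla f(x)^T(x_*-x)+K\eta\le f_*+K\eta .$$

(b) As in (a), $\nabla f(x)^T(y-x)\le-e(x)$. Hence $e(x+\alpha(y-x))\le(1-\alpha)\eta+K\alpha^2\eta$ for $\alpha\in[0,1]$. Take $\alpha=1/(2K)$.

(c) For a solution $y$ of the LP we have $f_*\le f(y)\le f(x)-\Psi+K\eta$, which is the first claim. Let $v=x_*-x$ and $t=\|Sv\|_\infty$, and note that $e(x)=-\nabla f(x)^Tv-D_x(v)$. If $t\le1$, then $e(x)\le\Psi$. If $t>1$, then $x+v/t$ is feasible for the LP, and (3.5a) gives $e(x)\le t\Psi-\eta t^2\le\Psi^2/(4\eta)$. Both bounds are at most $K^2\eta$ when $\Psi\le2K\eta$.

(d) By (3.5c) and convexity, every feasible $y$ with $e(y)\le\eta$ is admissible in (2.3). By (3.5b), every admissible $y$ has $e(y)\le(K+2)\eta\le2K\eta$. Now apply (3.6). □

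We take $\theta_0\ge K^2$. Parts (b) and (c) then show that **at the start and end of every iteration, $x$ is feasible and $e(x)\le\eta$.** By (d) and (3.6), the sets $\mathcal E$ and $\mathcal I$ do not change from one iteration to the next, and $\lambda_k=0$ for $k\notin\mathcal E\cup\mathcal I$.

### 3.2. A potential function

We now measure progress by $\tau=-\log\eta$ and write $\nu_\tau=\nu_{x_*,2^{-\tau}}$. For $v\notin\mathcal L$, (2.1) shows that $\log\nu_\tau(v)$ is a convex function of $\tau$ with slopes in $\{1/j: j\text{ even},\ j\le d\}$. Fix a determinant on $\mathcal Y$ and define
$$V(\tau)=\inf\Big\{\sum_{i=1}^r\log\nu_\tau(v_i):\ v_i\in\mathcal Y,\ |\det(v_1,\dots,v_r)|=1\Big\}.$$
If $|Sv|\approx\nu_\tau(v)$, then Hadamard's inequality gives

$$
\text{(3.7)}\qquad V(\tau)=\log\big|\det (S|_{\mathcal Y})\big|+O(N\log N).
$$

Moreover, any basis of determinant $\pm1$ that is orthogonal for the norm $|S\cdot|$ attains the infimum up to $O(N\log N)$.

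**LEMMA 3.5.** *Assume* P1 *and* P2. *There is a convex function $\bar V$ on $\mathbb R$, with slopes in $[0,N/2]$, such that $|V-\bar V|=O(N\log N)$.*

*Proof.* Let $\tau=\alpha\tau_1+(1-\alpha)\tau_2$ with $\alpha\in[0,1]$. Any two Euclidean norms have a common orthogonal basis. Choose one for the frames at $(x_*,2^{-\tau_1})$ and $(x_*,2^{-\tau_2})$. Convexity of each $\log\nu_\tau(v_i)$ gives
$$V(\tau)\le\alpha V(\tau_1)+(1-\alpha)V(\tau_2)+O(N\log N).$$
On the real line, the convex envelope $\bar V$ of $V$ is the infimum of these two-point averages. Hence $V-O(N\log N)\le\bar V\le V$. The function $V$ is nondecreasing and $(r/2)$-Lipschitz, so a convex function at bounded distance from it has slopes in $[0,r/2]$. □

For $k\in\mathcal I$ define
$$\rho_k(\tau)=\begin{cases}u_k(\eta)/g_k(x_*)&\text{if }g_k(x_*)>0,\\ \eta/(\lambda_ku_k(\eta))&\text{if }\lambda_k>0,\\ \infty&\text{otherwise.}\end{cases}$$
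By (3.6), $\rho_k\ge1$ and $\rho_k$ is nonincreasing in $\tau$. For $h>0$ our potential is

$$
\text{(3.8)}\qquad \Theta_h(\tau)=\sum_{k\in\mathcal I}\min\Big(2,\frac{\log\rho_k(\tau)}h\Big)-\frac{\bar V(\tau+h)-\bar V(\tau)}h .
$$

Each term, taken with its sign, is nonincreasing in $\tau$. Also $-N/2\le\Theta_h\le2N$.

**DEFINITION 3.1.** *An iteration with $\theta>\theta_0$ is* quiet *if $\Theta_h(\tau-h)-\Theta_h(\tau)\le\sigma$, where $\tau=-\log\eta$ and $h=\log R$.*

The constant $\sigma\in(0,\frac14)$ depends only on $d$ and is chosen in the proof of Lemma 3.8. The constant $c_0$ in $\theta_0$ is chosen after $\sigma$. Our aim is to show that every quiet iteration is successful. We start with the weights.

**LEMMA 3.6.** *Assume* P1 *and* P2. *In a quiet iteration,*
$$\sum_{k\in\mathcal I}\big(W_kg_k(x_*)^2+\lambda_k^2/W_k\big)\lesssim\eta/R .$$

*Proof.* Call $k$ *mispredicted* if $g_k(x_*)>0$ and $k$ receives the large weight, or if $\lambda_k>0$ and $k$ receives the small weight. By Lemma 3.4(d), the $k$th term is $\lesssim\eta R/\rho_k(\tau)^2$ if $k$ is mispredicted, and is $\lesssim\eta/R$ otherwise.

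In both kinds of misprediction, the test in step 2 and Lemma 3.4(d) give
$$\rho_k(\tau-h)/\rho_k(\tau)\ge R^{1/2}/(2K)\ge R^{1/4}.$$
If also $\rho_k(\tau)\le R$, the $k$th term of (3.8) decreases by at least $\frac14$ between $\tau-h$ and $\tau$. This is impossible in a quiet iteration. Hence $\rho_k(\tau)>R$ for every mispredicted $k$. □

### 3.3. The quadratic phase

Consider a quiet iteration, with frame $S$ and polynomial $G$, and put $z_*=S(x_*-x)$. By Lemma 3.3, $\|z_*\|_\infty\le1$ and $|Sv|\approx\nu_\tau(v)$.

Let $\Lambda=R^\sigma$. Taking $c_0$ large makes each of the finitely many factors $N^{O(N)}$ below at most $\Lambda$. We write $a\preceq a'$ for $a\le\Lambda^ca'$, where $c$ depends on $d$ but **not on $\sigma$**.

The following lemma says that, in a quiet iteration, $f$ nearly splits into a quadratic and a function of complementary variables that vanishes to fourth order at $x_*$.

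**LEMMA 3.7.** *Assume* P1 *and* P2. *In a quiet iteration there is a basis $v_1,\dots,v_r$ of $\mathcal Y$ for which $Z=(Sv_1,\dots,Sv_r)$ and $\Gamma(s)=D_{x_*}(\sum_is_iv_i)/\eta$ have the following properties.*

(a) $\|Z\|\preceq1$, $\|Z^{-1}\|\preceq1$, *and* $\|\Gamma\|\preceq1$.

(b) *There are even integers $m_i\in[2,d]$ such that $\big\|\sum_i(s_i/m_i)\,\partial_i\Gamma-\Gamma\big\|\preceq\delta$.*

(c) *Write $s=(\xi,\zeta)$, where $\xi$ collects the variables with $m_i=2$. There is a quadratic form $Q$ such that $\|\Gamma(\xi,\zeta)-Q(\xi)-\Gamma(0,\zeta)\|\preceq\delta$. The coefficients of $\Gamma(0,\zeta)$ of degree at most three have modulus $\preceq\delta$.*

*Proof.* Take a basis of determinant $\pm1$ that is orthogonal for the frames at both $(x_*,2^{-\tau-h})$ and $(x_*,2^{-\tau+h})$. Put $\ell_i(t)=\log\nu_t(v_i)$. Since the iteration is quiet,
$$\bar V(\tau-h)+\bar V(\tau+h)-2\bar V(\tau)\le\sigma h.$$
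By Lemma 3.5 and the remark after (3.7),

$$
\text{(3.9)}\qquad \sum_i\big(\ell_i(\tau-h)+\ell_i(\tau+h)-2\ell_i(\tau)\big)+2\Big(\sum_i\ell_i(\tau)-V(\tau)\Big)\le\sigma h+O(N\log N)\le2\sigma h .
$$

Each of the $r+1$ terms on the left is nonnegative.

Rescale the basis so that $\nu_\tau(v_i)=1$. The columns of $Z$ then have length $\approx1$. By (3.7) and (3.9), $|\det Z|\ge\Lambda^{-2}$. Cramer's rule gives $\|Z^{-1}\|\preceq1$, and Lemma 3.1 with (3.2) gives $\|\Gamma\|\preceq1$. This proves (a).

Let $m_i$ be a degree that attains the maximum in the definition of $\nu_\tau(v_i)$. Then $\nu_{\tau\pm h}(v_i)\ge R^{\pm1/m_i}$. By (3.9), the product of these two values is at most $\Lambda^2$. Therefore
$$\nu_{\tau\pm h}(v_i)\le\Lambda^2R^{\pm1/m_i}.$$
Lemma 3.1, applied at the levels $\eta R^{\mp1}$, shows that $0\le\Gamma(s)\preceq R^{\mp1}$ on the box $|s_i|\le R^{\mp1/m_i}$.

Give the monomial $s^\alpha$ the weight $\mathrm{wt}(\alpha)=\sum_i\alpha_i/m_i$, and let $\gamma_\alpha$ be its coefficient in $\Gamma$. Applying (3.2) on each of the two boxes yields $|\gamma_\alpha|\preceq R^{-|\mathrm{wt}(\alpha)-1|}$. All weights are multiples of $1/d!$, so

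$$
\text{(3.10)}\qquad |\gamma_\alpha|\preceq R^{-1/d!}=\delta^d\quad\text{whenever }\mathrm{wt}(\alpha)\ne1 .
$$

The polynomial in (b) has coefficients $(\mathrm{wt}(\alpha)-1)\gamma_\alpha$, which proves (b).

The variables in $\zeta$ have $m_i\ge4$. The part of $\Gamma$ of weight one therefore has the form
$$Q(\xi)+\sum_i\xi_i\varphi_i(\zeta)+\varphi_0(\zeta),$$
where $Q$ is a quadratic form, all monomials of $\varphi_i$ $(i\neq0)$ have degree at least two, and all monomials of $\varphi_0$ have degree at least four.

It remains to bound the mixed terms. By convexity,
$$\Gamma(\xi,\zeta)-\Gamma(\xi,0)-\nabla_\zeta\Gamma(\xi,0)^T\zeta\ge0 .$$
The left side is the sum of the terms of $\Gamma$ of degree at least two in $\zeta$. Take $\xi=\pm e_i/\delta$ and $\|\zeta\|_\infty\le1$. By (a) and (3.10), the left side then differs from $\pm\varphi_i(\zeta)/\delta$ by an amount $\preceq1$. Using both signs gives $|\varphi_i(\zeta)|\preceq\delta$. Thus $\|\varphi_i\|\preceq\delta$ by (3.2), and (c) follows. □

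The algorithm knows neither this basis nor the numbers $m_i$. The key point is that step 3 nevertheless produces a quadratic model whose gradient is nearly exact at the solution.

**LEMMA 3.8.** *Assume* P1 *and* P2, *and let $\sigma$ be sufficiently small. In a quiet iteration, the vector*
$$\omega=\nabla G(p)+B(z_*-p)-\nabla G(z_*)$$
*satisfies $|\omega|\le\theta^{-2}$.*

*Proof.* Use the coordinates $s=(\xi,\zeta)$ defined by $z=z_*+Zs$. In them, $G$ equals $\Gamma$ plus an affine function. This change of variables preserves the space of polynomials of degree at most two. By Lemma 3.7(a), it changes both $\|\cdot\|$ and $[\,\cdot\,]$ by factors $\preceq1$.

Let $F(z)=\Gamma(0,\zeta(z))$. By Lemma 3.7(c), there is a polynomial $q$ of degree at most two such that

$$
\text{(3.11)}\qquad \|G-q-F\|\preceq\delta .
$$

*The field $X$.* Write the vector field of Lemma 3.7(b) in the coordinates $z$. It gives the objective in (2.4a) a value $\preceq\delta^2$. Hence the minimizer satisfies $\|X\|\preceq1$ and $[X\cdot\nabla G-G]\preceq\delta$. Since $X\cdot\nabla q-q$ has degree at most two, (3.11) gives $[X\cdot\nabla F-F]\preceq\delta$.

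In the coordinates $s$, the coefficients of $X\cdot\nabla F-F$ of degree at most two involve only coefficients of $F$ of degree at most three. These are $\preceq\delta$ by Lemma 3.7(c). We thus control *all* coefficients:

$$
\text{(3.12)}\qquad \|X\cdot\nabla F-F\|\preceq\delta .
$$

The same reasoning, applied to a constant vector $v$, gives

$$
\text{(3.13)}\qquad [\partial_vG]\preceq\|\partial_vF\|+\delta|v|,\qquad \|\partial_vF\|\preceq[\partial_vG]+\delta|v| .
$$

*A comparison point.* We claim that there is a point $p_0$ with $|p_0|\preceq1$ at which $X$ has zero $\zeta$-component. If there are no $\zeta$-variables, take $p_0=z_*$.

Otherwise let $C=\{\zeta:\Gamma(0,\zeta)\le1\}$. By (3.3) and Lemma 3.7(a), this is a compact convex set of radius $\preceq1$. Let $Y(\zeta)$ be the $\zeta$-component of $X$ at $s=(0,\zeta)$. By Brouwer's theorem, applied to $\zeta\mapsto\mathrm{proj}_C(\zeta-Y(\zeta))$, there is $\zeta_0\in C$ at which $-Y(\zeta_0)$ is normal to $C$.

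Suppose that $\Gamma(0,\zeta_0)=1$. Then $-Y(\zeta_0)$ is a nonnegative multiple of $\nabla_\zeta\Gamma(0,\zeta_0)$, so $X\cdot\nabla F-F\le-1$ at $s=(0,\zeta_0)$. This contradicts (3.12) when $\sigma$ is small, because $\Lambda^c\delta=\theta^{c\kappa\sigma-4d}<1$. Hence $\zeta_0$ is interior to $C$ and $Y(\zeta_0)=0$, which proves the claim.

*The point $p$.* Since $F$ depends only on $\zeta$, the polynomial $\partial_{X(p_0)}F$ is zero. By (3.13), $p_0$ gives the objective in (2.4b) a value $\preceq\delta^2$. Therefore $|p|\preceq1$ and $[\partial_{X(p)}G]\preceq\delta$. By (3.13) again, $\|\partial_{X(p)}F\|\preceq\delta$.

Evaluating this polynomial and the one in (3.12) at $p$, we obtain $F(p)\preceq\delta$. The lower bound in (3.3) and Lemma 3.7(a) now give
$$|\zeta(p)|\preceq\delta^{1/d}=\theta^{-4}.$$

*The residual.* Put $v=z_*-p$. Then $|v|\preceq1$, and the $\zeta$-component of $v$ has length $\preceq\theta^{-4}$. Hence $\|\partial_vF\|\preceq\theta^{-4}$. It follows that $\nabla F(z_*)-\nabla F(p)$ and $\nabla^2F(0)v$ both have length $\preceq\theta^{-4}$.

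By (3.11), each of $\nabla G(z_*)-\nabla G(p)$ and $\nabla^2G(0)v$ is therefore within $\preceq\theta^{-4}$ of $(\nabla^2q)v$. Finally, (3.13) gives $|Mv|\le\|M\|^{1/2}[\partial_vG]\preceq\theta^{-4}$. Thus $|\omega|\le\Lambda^c\theta^{-4}=\theta^{c\kappa\sigma-4}$. We choose $\sigma$ so that $c\kappa\sigma\le2$ for the largest exponent $c$ in this proof. □

We can now combine the estimates for the constraints and for the objective.

**LEMMA 3.9.** *Assume* P1 *and* P2. *Problem* (2.5) *always has a solution, and every quiet iteration is successful.*

*Proof.* We first show that, in any iteration,

$$
\text{(3.14)}\qquad z^TBz\gtrsim|z|^2 .
$$

Let $|z|=1$. By the definition of a frame, some homogeneous part $G^{(j)}$ of even degree has $|G^{(j)}(z)|\gtrsim1$. If $j=2$, then $z^T\nabla^2G(0)z\gtrsim1$. If $j\ge4$, the identity $\partial_zG^{(j)}(z)=jG^{(j)}(z)$ gives $[\partial_zG]\gtrsim1$. Both summands of $B$ are positive semidefinite, so (3.14) holds.

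A feasible direction $v$ of zero curvature in (2.5) therefore has $Sv=0$ and $(Av)_k=0$ for all $k\in\mathcal E\cup\mathcal I$. The slope of the objective along it is $\nabla f(x)^Tv=\nabla f(x_*)^Tv=\lambda^TAv=0$. Since $y=x$ is feasible in (2.5), a minimizer exists.

Now let the iteration be quiet, and put $w=S(\hat y-x_*)$. The derivative of the objective of (2.5) at $\hat y$ along the feasible direction $\hat y-x_*$ is zero. Since $\nabla f(x)+\eta S^T\nabla G(z_*)=\nabla f(x_*)=A^T\lambda$, this says that
$$\eta\,(w^TBw+\omega^Tw)=\sum_{k\in\mathcal I}\big(g_k(x_*)-g_k(\hat y)\big)\big(W_kg_k(\hat y)+\lambda_k\big).$$
The $k$th term is at most $(W_kg_k(x_*)+\lambda_k)^2/(4W_k)$. By complementarity and Lemma 3.6, the sum is $\lesssim\eta/R$. With (3.14) and Lemma 3.8 we obtain
$$|w|^2\lesssim|\omega|^2+R^{-1}\lesssim\theta^{-4}.$$

By (3.3), $D_{x_*}(\hat y-x_*)\lesssim\eta\theta^{-4}$. Hence $\hat y\in\mathcal C(\hat\eta)$ when $c_0$ is large. Lemma 3.4(a) shows that $x^+$ exists and that $e(x^+)\le K\hat\eta$. Lemma 3.4(c) then gives $\Psi(x^+,\hat\eta)\le2K\hat\eta$. □

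Our main result follows by counting the iterations that are not quiet.

**THEOREM 3.10.** *Assume* P1 *and* P2. *Let Algorithm* 2.1 *start at a feasible point with error at most $\eta_0$. Let $0<\epsilon\le\eta_0/4$, and put $\ell=\log\log(\eta_0/\epsilon)$. Then the algorithm stops after $O(N\ell)$ iterations at a feasible point $x$ with $f(x)-f_*\le\epsilon$. In total it solves*
$$N^{O(1)}+O(N^2\ell)\ \text{ LPs}\qquad\text{and}\qquad O(N\ell)\ \text{ EQPs},$$
*each with $O(N)$ variables and constraints. All work other than solving the LPs takes $N^{O(1)}\ell$ operations. The implied constants depend only on $d$.*

*Proof.* Correctness follows from the invariant $e(x)\le\eta$.

Fix a value $\theta>\theta_0$, and let $h=\kappa\log\theta$. Let $\tau_1,\tau_2,\dots$ be the successive values of $\tau$ at the unsuccessful iterations that use this $\theta$. Between two of these iterations there is a successful one with factor $\theta^{1/2}$. Hence $\tau_{i+1}-\tau_i\ge h/(2\kappa)$.

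The intervals $[\tau_i-h,\tau_i]$ can therefore be divided into $2\kappa$ families, each consisting of intervals with disjoint interiors. By Lemma 3.9, $\Theta_h$ decreases by more than $\sigma$ on each interval. Since $\Theta_h$ is monotone and its range has length at most $3N$, there are at most $6\kappa N/\sigma=O(N)$ failures with this $\theta$.

A value $\theta>\theta_0$ is used only after a success with factor $\theta^{1/2}$ that did not end the run. So $\theta^{1/2}<\eta_0/\epsilon$, and only $O(\ell)$ values $\theta_0^{2^i}$ occur. There are thus $O(N\ell)$ failures. The number of successes minus the number of failures equals the current index $i$, which is $O(\ell)$. This bounds the number of iterations.

A Cauchy phase is either the first iteration or follows a failure with $\theta=\theta_0^2$. Hence there are $O(N)$ Cauchy phases, and each solves $O(K\log\theta_0)=N^{O(1)}$ LPs. Every other iteration solves at most $2m+2$ LPs and one EQP. The frames, the problems (2.4), and the EQP each take $N^{O(1)}$ operations. □

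The tolerance enters the algorithm only through the stopping test, so the theorem implies (1.2).

The dependence of the operation count on $\epsilon$ is optimal in our model; compare [11]. To see this, take $f(x)=x^4-8x$ and rational starting data. After $t$ operations every computed number is rational, with a denominator $a$ of $2^{O(t)}$ bits. Such a number satisfies $|x^3-2|\ge a^{-3}$, so its error is at least a constant times $a^{-6}$. Reaching error $\epsilon$ therefore takes $\Omega(\log\log(1/\epsilon))$ operations.

## 4. Exact identification of the active set

Let $\mathcal A_*$ be the set of constraints that are active at every solution of (1.1). This is also the active set at each relative interior point of the solution set. We now suppose that all coefficients of $f$ and $g$ are integers of at most $L\ge2$ bits.

We use the following consequence of quantifier elimination [4, Chapter 14]. Let a subset of $\mathbb R$ be defined by a formula with at most two blocks of at most $N$ quantified variables. Suppose its polynomials have degree at most $d$ and integer coefficients of at most $L'$ bits. Then the set has a quantifier-free description by integer polynomials whose coefficients have $L'2^{N^{O(1)}}$ bits. By Cauchy's root bound, every nonzero boundary point $t$ of the set satisfies

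$$
\text{(4.1)}\qquad \big|\log|t|\big|\le L'\,2^{N^{c}} .
$$

**THEOREM 4.1.** *Assume* P1 *and* P2, *and let the data be $L$-bit integers. Then $\mathcal A_*$ and the sign of $f_*$ (negative, zero, or positive) can be determined with $N^{O(1)}+O(N^2\log L)$ LPs and $N^{O(1)}\log L$ further operations.*

*Proof.* The numbers $f_*$ and $u_k(0)$, when finite, are boundary points of sets of the kind just described. By (4.1), repeated squaring produces an integer $H$, with $\log\log H\le N^{O(1)}+O(\log L)$, such that each of these numbers that is finite and nonzero has modulus in $[1/H,H]$.

By Cramer's rule we may also assume that some feasible point has $\|x\|_\infty\le H$. Find such a point by one LP, and put $\eta_0=|f(x)|+H$.

By definition, $k\in\mathcal A_*$ exactly when $u_k(0)=0$. For such $k$ we claim that $u_k(\eta)\to0$ as $\eta\to0$. By (3.1) and Lemma 3.1, the solution set is the polyhedron
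$$\{y:\ g(y)\ge0,\ \lambda^Tg(y)\le0,\ y-x_*\in\mathcal L\}.$$
Feasible points with $e(y)\le\eta$ violate this linear system by amounts that tend to zero uniformly with $\eta$. Hoffman's error bound proves the claim.

For $k\in\mathcal A_*$, the set $\{\eta>0:u_k(\eta)\le1/(4KH)\}$ is thus a nonempty interval with left endpoint zero. It is defined with two quantifier blocks: for every feasible $y$ with $4KHg_k(y)>1$ there is a feasible $y'$ with $f(y)>f(y')+\eta$. By (4.1), repeated squaring gives an $\epsilon\le1/(4H)$ that lies in all of these intervals and satisfies $\log\log(\eta_0/\epsilon)\le N^{O(1)}+O(\log L)$.

Run Algorithm 2.1 with this tolerance, and compute the widths $U_k(x,\epsilon)$ at its output. By Lemma 3.4(d), $U_k\le1/(2H)$ if $k\in\mathcal A_*$, whereas $U_k\ge u_k(0)\ge1/H$ otherwise. This determines $\mathcal A_*$. The inequality $0\le f(x)-f_*\le1/(4H)$ determines the sign of $f_*$. Theorem 3.10 gives the counts. □

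The numbers in this computation may have exponentially many digits, so Theorem 4.1 is not a polynomial bound in the Turing model. The cost of unit-cost arithmetic is captured by the problem PosSLP: given a straight-line program that starts from $1$ and uses $+$, $-$, and $\times$, decide whether its output is positive. No polynomial-time algorithm for PosSLP is known.

Allender, Bürgisser, Kjeldgaard-Pedersen, and Miltersen [2] proved that a problem with binary input can be decided in polynomial time by a unit-cost real machine with rational constants if and only if it lies in $\mathrm P^{\mathrm{PosSLP}}$. The next theorem shows that identification needs this full power. The idea of simulating a circuit with very small numbers appears in [9, 20].

**THEOREM 4.2.** *PosSLP reduces in polynomial time to deciding whether the constraint is active at the solution of* (1.1), *where $m=1$ and $f$ is a strongly convex quartic with integer coefficients.*

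*Proof.* Replace the output $a$ of the program by $2a-1$, so that it is nonzero. Let the resulting program have $t$ gates. Let $\beta^j\in\mathbb Z^{j+1}$ list the constant $1$ followed by the values of the first $j$ gates.

Then $\beta^j=Q_j(\beta^{j-1})$, where each component of $Q_j(y)$ has the form $y_iy_l$ or $y_1(y_i\pm y_l)$. The associated symmetric bilinear maps satisfy $|Q_j(u,v)|\le J|u||v|$ with $J=2(t+1)$. Precede $Q_1,\dots,Q_t$ by $s\ge1$ copies of the scalar map $y\mapsto y^2$, and call the resulting maps $P_1,\dots,P_T$. With $\gamma=1/(300J)$, define
$$f(x)=-\gamma x^0+\frac12\sum_{i=0}^T|x^i|^2+\sum_{i=1}^T\Big(9J^2\big(|x^{i-1}|^2+|x^i|^2\big)^2-\langle x^i,P_i(x^{i-1})\rangle\Big),$$
where $x=(x^0,\dots,x^T)$ consists of blocks of the appropriate dimensions. The polynomial $600Jf$ has integer coefficients.

Let $\mu=|(x^{i-1},x^i)|$. The Hessian of the $i$th term of the last sum has eigenvalues at least $36J^2\mu^2-6J\mu\ge-\frac14$. Each block occurs in at most two of these terms, so all eigenvalues of $\nabla^2f$ are at least $\frac12$. In particular, the unconstrained minimizer $x$ satisfies $|x|\le2\gamma$.

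The stationarity conditions have the form
$$(1+E_0)x^0=\gamma,\qquad (I+E_i)x^i=P_i(x^{i-1})\quad(i\ge1).$$
If $\mu_i\le2\gamma$ is the largest norm among the block $x^i$ and its neighbors, then
$$\|E_i\|\le144J^2\mu_i^2+2J\mu_i\le3J\mu_i\le\tfrac1{50}.$$
Hence the scalars $x^0,\dots,x^s$ are positive, and $2J|x^i|\le(2J|x^{i-1}|)^2$. The block norms therefore decrease, and $2J|x^i|\le4^{-2^i}$. For $i>s$ it follows that
$$\|(I+E_i)^{-1}-I\|\le6J|x^s|\le2^{-2^s}.$$

Put $y^j=x^{s+j}/(x^s)^{2^j}$. Then $y^0=\beta^0=1$ and $y^j=(I+E_{s+j})^{-1}Q_j(y^{j-1})$. Both $|y^j|$ and $|\beta^j|$ are at most $Y=(2J)^{2^t}$, so
$$|y^j-\beta^j|\le2JY\,|y^{j-1}-\beta^{j-1}|+2^{-2^s}JY^2 .$$
Thus $|y^t-\beta^t|\le2^{-2^s}(2JY)^{t+2}$, which is less than one for a suitable $s=O(t)$.

The last coordinate of $x$ therefore has the sign of the output of the program. Impose the single constraint that this coordinate be nonnegative. By strict convexity, the constraint is inactive at the solution if and only if the output is positive. □

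In the following statement $d\ge4$ is fixed, and P1 and P2 are promises on the input.

**COROLLARY 4.3.** *Consider the problem of computing $\mathcal A_*$ for integer data.*

(a) *For each fixed $m\ge1$, this problem is equivalent to PosSLP under polynomial-time Turing reductions.*

(b) *Suppose that LPs with real data can be solved in polynomial time by a unit-cost real machine with rational constants. Then the same equivalence holds when $m$ is part of the input.*

*In both cases the sign of $f_*$ can be computed in $\mathrm P^{\mathrm{PosSLP}}$.*

*Proof.* Hardness is Theorem 4.2.

For the upper bound we implement Theorem 4.1 on a unit-cost machine. In case (b) the LPs take polynomial time by hypothesis. In case (a), use $S(y-x)$ together with coordinates on $\mathcal L$ as variables. Each LP then has simple bounds and at most $m+1$ other constraints. For fixed $m$, such LPs can be solved in polynomially many arithmetic operations [14].

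It remains to remove the rough roots. After $t$ operations, counting each rough root as one, every number is rational with $L2^{O(t)}$ bits. A rough root of such a number can be found in $O(t+\log L)$ arithmetic operations, by repeated squaring followed by binary search on the exponent. The total work remains polynomial, and the characterization in [2] applies. □

## 5. Conclusions and perspectives

For convex polynomials of fixed degree over polyhedra, LPs and linear systems suffice for doubly exponential convergence, with a global bound that is polynomial in the dimensions and independent of the data. Degeneracy of the constraints and singularity of the Hessian do not affect the bound. For integer data the optimal active set is found after polynomially many LPs, and the remaining obstacle to a polynomial bit complexity is PosSLP, in the sense of Corollary 4.3.

These results concern Algorithm 2.1, and we make no such claim for the algorithm analyzed in [6]. Our method assumes exact arithmetic, uses all derivatives of $f$, and has constants that grow at least as fast as $d!$. It has not been implemented.

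Two extensions remain open. One is to obtain polynomial dependence on the degree. The other is to allow nonlinear convex constraints, even quadratic ones. Lemma 3.5 concerns a single fixed polynomial, whereas with nonlinear constraints the Lagrangian changes with the multiplier estimates, and we do not know a monotone potential for that case.
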